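# Optimal Smoothing Rates for the Anisotropy and Extreme Eigenvalues of a Matrix Field Observed on a Grid

Claude

*Autonomous unpublished manuscript*

## Summary

Diffusion tensors are usually reported through a scalar index, such as fractional anisotropy or the largest eigenvalue. One can smooth the indices of the noisy tensors, or smooth the tensors and then compute the index. We determine the best accuracy that any procedure can achieve. The data are $n$ independent symmetric $m\times m$ matrices on a regular grid in $d$ dimensions, with centred noise of bounded variance. Both $m$ and $d$ are fixed, and nearly isotropic tensors are allowed. Suppose that the matrix field has Hölder smoothness $\alpha$ and its index has smoothness $\beta\ge\alpha$. For $\alpha$ above an explicit threshold, the minimax root mean squared error has order $n^{-\gamma/(2\gamma+d)}$, where

$$\frac{k}{\gamma}=\frac1\beta+\frac{k-1}{\alpha}.$$

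Here $k=2$ for fractional anisotropy and $k=m$ for the extreme eigenvalues. Below the threshold we find two different rates, one for unknown noise and one for known Gaussian noise. When $\alpha<\beta$, linear smoothing in either of the customary orders is suboptimal for fractional anisotropy and the largest eigenvalue. Our estimator uses $\alpha$ and $\beta$, and we show that ignorance of them can cost a power of $n$ in estimation at a point.

## 1. Introduction

Studies of symmetric positive definite (SPD) matrices often end with a scalar. In diffusion tensor imaging, white matter is described by the mean diffusivity, the fractional anisotropy (FA), the largest or principal eigenvalue (PE), and the radial diffusivity. These indices ignore orientation, so they can vary much more smoothly than the tensors do. A fibre bundle may bend sharply while its anisotropy stays constant. Noise, however, pushes ordered eigenvalues apart, which produces the sorting bias (Pierpaoli and Basser, 1996; Zhu et al., 2007).

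Yuan et al. (2012) developed local polynomial regression for SPD responses and compared two ways of estimating an index curve. Their method A smooths the indices of the raw tensors. Their method B computes the index of the smoothed tensors. Their simulations generally favoured method B, and they attributed differences between the methods in imaging data to sorting bias. Petersen and Müller (2019), Schötz (2022), Im and Kurisu (2026) and Chang and Hu (2026) obtained rates for estimating an entire curve in a metric space or manifold. Those results do not use additional smoothness of an index. Groisser et al. (2017) studied a geometry that separates eigenvalues from eigenvectors. In scalar regression, rates for a smooth target with a rough nuisance function are known for variance functions (Wang et al., 2008) and treatment effects (Kennedy et al., 2024). FA and PE pose a different problem, because they are not differentiable at isotropic tensors.

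Method A can use the smoothness of the index but retains the sorting bias. Method B reduces that bias but averages over orientations, which destroys anisotropy. We ask how much of the smoothness of the index can actually be exploited. We know of no earlier minimax theory for this question. For a regular grid, independent noise and a parameter space containing nearly isotropic tensors, our contributions are as follows.

- We find the minimax rate, with no logarithmic gap, for all Hölder exponents $0<\alpha\le\beta$ and all fixed dimensions. It depends on the degree of a polynomial equation satisfied by the index.
- We construct an estimator that attains this rate when $\alpha<\beta$ are known. It needs only a bound on the noise variance, except in the very rough regime, where knowing a Gaussian noise law improves the rate.
- For FA and PE, we prove that method A is inconsistent. Method B with a linear smoother, even followed by further averaging, gains nothing from $\beta>\alpha$.
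- For FA at a point, we prove that the rate over a union of two smoothness classes is that of the smaller $\alpha$ combined with the smaller $\beta$. Hence no bandwidth selector can attain all the separate rates.

The lower bounds need random fields whose eigenvectors turn continuously while their eigenvalues stay prescribed. The usual priors made of independent bumps do not have this property. We construct suitable fields and prove a moment matching inequality for dependent priors.

Section 2 formulates the problem and Section 3 describes the estimator. Section 4 states the asymptotic results, and Section 5 discusses their scope. Assumptions and proofs are in the appendices.

## 2. Regression for Indices of SPD Matrices

Let $\mathrm{Sym}(m)$, $m\ge2$, be the space of real symmetric matrices with the Frobenius norm $\|\cdot\|$. Write $\lambda_1\ge\dots\ge\lambda_m$ for the eigenvalues of $M$, and put $M^\circ=M-m^{-1}\mathrm{tr}(M)I$. Let $x_1,\dots,x_n$ be the $n=N^d$ points of $\{1/N,\dots,1\}^d$. We observe

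$$S_i=D(x_i)+Z_i,\qquad i=1,\dots,n, \tag{1}$$

with independent errors in one of two models.

- **Model U.** The laws of the $Z_i$ are unknown and may differ, with $EZ_i=0$ and $E\|Z_i\|^2\le\sigma^2$ for a given $\sigma>0$.
- **Model G.** The $Z_i$ are $N(0,\Sigma)$, where $\Sigma$ is known and nonsingular on $\mathrm{Sym}(m)$.

The field $D$ takes values in a fixed compact set $\mathcal K\subset\mathrm{Sym}(m)$ with an interior point $\mu I$. For FA we also require $0\notin\mathcal K$. A typical choice is the set of SPD matrices with eigenvalues in a fixed compact interval.

The responses in (1) need not be positive definite. After taking matrix logarithms, the log normal model of Yuan et al. (2012) is model G, and the largest eigenvalue becomes the logarithm of PE.

We treat the following indices $\theta$. In each row, $\theta(M)$ or $-\theta(M)$ is the largest root in $t$ of a polynomial $q(t,M)$ of degree $k$ in $M$.

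| Index | $\theta(M)$ | $q(t,M)$ | $k$ |
|---|---|---|---|
| FA | $\sqrt{m/(m-1)}\,\lVert M^\circ\rVert/\lVert M\rVert$ | $t^2\lVert M\rVert^2-m\lVert M^\circ\rVert^2/(m-1)$ | $2$ |
| Absolute anisotropy | $\lVert M^\circ\rVert$ | $t^2-\lVert M^\circ\rVert^2$ | $2$ |
| PE | $\lambda_1$ | $\det(tI-M)$ | $m$ |
| Smallest eigenvalue | $\lambda_m$ | $\det(tI+M)$ | $m$ |
| Radial diffusivity | $(\lambda_2+\dots+\lambda_m)/(m-1)$ | $\det[tI-\{M-\mathrm{tr}(M)I\}/(m-1)]$ | $m$ |

For $s>0$, put $s'=\lceil s\rceil-1$. Let $\mathcal H(s,L)$ contain the maps on $[0,1]^d$ whose derivatives of orders $1,\dots,s'$ are bounded by $L$, and whose derivatives of order $s'$ are $(s-s')$-Hölder with constant $L$. Let $\mathcal H(0,L)$ impose no restriction. For fixed $L>0$, define

$$\mathcal D(\alpha,\beta)=\{D:[0,1]^d\to\mathcal K:\ D\in\mathcal H(\alpha,L),\ \theta\circ D\in\mathcal H(\beta,L)\}.$$

Only the index being estimated is assumed to have the extra smoothness. The minimax risk at $x_0$ is

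$$R_n(\mathcal D)=\inf_{\hat\theta}\ \sup_{D\in\mathcal D}E[\hat\theta-\theta\{D(x_0)\}]^2 .$$

In model U the supremum also covers the noise laws. We address three questions.

(Q1) What is the order of $R_n\{\mathcal D(\alpha,\beta)\}$, and how can it be attained?

(Q2) Is it attained by method A, method B, or a combination of the two?

(Q3) Can the amount of smoothing be chosen from the data without loss?

Throughout, $c$ and $C$ are positive constants that may depend on all the fixed parameters, but not on $n$, $x_0$ or $D$.

## 3. Estimation under Unknown Noise and Gaussian Noise

Changing sign if necessary, suppose that $\theta=r_1$, where $r_1\ge\dots\ge r_k$ are the roots of $q$, extended to Lipschitz functions as in condition (C1) of Appendix A.

Given a target accuracy $\epsilon$, partition $[0,1]^d$ into cubic *windows* of side $h\asymp\epsilon^{1/\beta}$. We work in one window $W$ at a time. It contains $B$ *sites* $z$. At each site we form $2k$ *replicates* $M_{z,1},\dots,M_{z,2k}$, independent within and across sites, such that

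$$\|EM_{z,j}-D(z)\|\le C\epsilon,\qquad E\|M_{z,j}-D(z)\|^2\le\tau^2\le C. \tag{2}$$

The replicates are deliberately undersmoothed, so $\tau$ will be much larger than $\epsilon$.

### 3.1. Replicates

In either model we can divide $W$ into cells of side $\ell\asymp\epsilon^{1/\alpha}$, with $\ell N$ at least a sufficiently large constant. The sites are the cell centres. Split the design points of each cell into $2k$ groups according to their first grid index modulo $2k$. In each group, fit a polynomial of degree $\lceil\alpha\rceil-1$ by least squares and evaluate it at the centre.

The resulting weights reproduce polynomials and satisfy $\sum|w_i|\le C$ and $\sum w_i^2\le C/(n\ell^d)$, as usual on a regular grid (see Tsybakov, 2009, Section 1.6). If $n\epsilon^{2+d/\alpha}\le1$, then (2) holds with

$$\tau^2\asymp(n\ell^d)^{-1},\qquad B=(h/\ell)^d. \tag{3}$$

In model G there is a second option, which uses no smoothness of $D$. Make every design point a site, generate independent $Z_1',\dots,Z_{2k}'\sim N(0,\Sigma)$ for it, and set

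$$M_{x_i,j}=S_i+\sqrt{2k}\,(Z_j'-\bar Z').$$

These are independent $N\{D(x_i),2k\Sigma\}$ matrices, a standard splitting device (Nemirovski, 2000). Thus (2) holds with

$$\tau^2\asymp1,\qquad B\asymp nh^d. \tag{4}$$

### 3.2. A One-sided Test

Let $Q(t;M_1,\dots,M_k)$ be the polarization of $q$. This is the unique function that is symmetric in the matrices, affine in each, and equal to $q(t,M)$ when they all equal $M$. For PE it is the mixed discriminant of the matrices $tI-M_j$. For FA it is

$$t^2\mathrm{tr}(M_1M_2)-m\,\mathrm{tr}(M_1^\circ M_2^\circ)/(m-1).$$

With independent arguments, expectation passes inside $Q$, so noise creates no sorting bias. Products of neighbouring tensors were used for a similar purpose in the lattice index of Pierpaoli and Basser (1996).

For a trial value $u$ and a resolution $\rho\in(0,1]$, put $s=\max(\rho,\tau)$ and define

$$T_z(u,\rho)=\frac{Q(u+\rho;M_{z,1},\dots,M_{z,k})-2^{k+1}Q(u;M_{z,1},\dots,M_{z,k})}{\prod_{j=1}^k\{|u-r_j(M_{z,k+j})|+s\}}. \tag{5}$$

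Its mean is positive when $u$ is close to the index at $z$, and negative when $u$ exceeds the index by $\rho$ or more. The denominator controls the variance wherever the other roots lie. Trial values below the index can give either sign.

### 3.3. Local Polynomial Search

Since the test is one-sided, we look for the highest polynomial that passes it. A similar principle is used in frontier estimation (Jirak et al., 2014).

Rescale $W$ to the unit cube and divide it into $p^d$ congruent *panels*, each containing at least $cB$ sites. Let $\mathcal P$ be the space of polynomials of degree at most $\lceil\beta\rceil-1$, with the supremum norm on $W$. Fix a lattice $\mathcal L\subset\mathcal P$ that comes within $\kappa/2$ of every element of $\mathcal P$. The constants $p,\kappa,A$ and the integer $J\asymp\log(1/\epsilon)$ are specified in Appendix B.

Start from $f_{-1}=0$. For $j=0,\dots,J$, put $\rho_j=2^{-j}$ and proceed as follows.

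1. List the $f\in\rho_j\mathcal L$ with $\|f-f_{j-1}\|_\infty\le(2A+1)\rho_j$.
2. Retain those for which $\sum_zT_z\{f(z),\rho_j\}>0$ in every panel.
3. Let $f_j$ be a retained polynomial with the largest integral. If none is retained, let $f_j=f_{j-1}$.

The estimate on $W$ is $\hat\theta=f_J$. Each list has bounded length, so the whole estimate takes $O(n\log n)$ operations on $m\times m$ matrices.

## 4. Asymptotic Properties

### 4.1. Minimax Rates

Define $\gamma$ and a threshold $\alpha_*$ by

$$\frac k\gamma=\frac1\beta+\frac{k-1}\alpha,\qquad \alpha_*=\frac{d\beta}{2k\beta+d},$$

and let

$$\epsilon_n(k;\alpha,\beta)=\begin{cases}n^{-\gamma/(2\gamma+d)},&\alpha\ge\alpha_*,\ \text{either model},\\ n^{-\alpha/d},&\alpha<\alpha_*,\ \text{model U},\\ n^{-\beta/(2k\beta+d)},&\alpha<\alpha_*,\ \text{model G}.\end{cases} \tag{6}$$

The three expressions coincide at $\alpha=\alpha_*$.

**Theorem 1.** *Suppose that $\theta$ satisfies conditions (C1) and (C2) of Appendix A with $k\ge2$, as every index in Section 2 does. Let $0<\alpha\le\beta$. In model G, $0=\alpha<\beta$ is also allowed. Put $\epsilon_n=\epsilon_n(k;\alpha,\beta)$. The following hold for all large $n$.*

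*(i) For every $x_0\in[0,1]^d$, $\ c\epsilon_n^2\le R_n\{\mathcal D(\alpha,\beta)\}\le C\epsilon_n^2$.*

*(ii) The same bounds hold for the minimax mean integrated squared error.*

*(iii) If $\alpha<\beta$, the estimator of Section 3 with $\epsilon=\epsilon_n$ attains both upper bounds. It uses (4) in model G when $\alpha<\alpha_*$, and (3) otherwise.*

Theorem 1 answers (Q1). Above the threshold, the effective smoothness is a harmonic mean in which the index counts once and the matrix field counts $k-1$ times. Mean diffusivity is linear and has the ordinary scalar rate, which is the first line of (6) with $k=1$.

For example, take $3\times3$ tensors along a tract, with $d=1$, $\alpha=1$ and $\beta=2$. The rates for mean diffusivity, FA and PE are $n^{-2/5}$, $n^{-4/11}$ and $n^{-6/17}$. The usual rate for a Lipschitz tensor curve is $n^{-1/3}$. Under known Gaussian noise, all these indices remain estimable even if the orientation changes arbitrarily between design points.

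Two formal limits recover familiar exponents. With $d=1$ and $\beta\to\infty$, the first line of (6) becomes $n^{-\alpha/(2\alpha+1-1/k)}$. For even $k$, this is the rate for estimating an $L_k$ norm (Lepski et al., 1999). The last line becomes $n^{-1/(2k)}$, the type of rate found for independently rotated signals (Bandeira et al., 2020).

For PE, the number $k$ measures the largest multiplicity that the parameter space permits.

**Corollary 1.** *Let $\theta=\lambda_1$ and $2\le r<m$. Replace the assumption on $\mathcal K$ by the following: $\mathcal K$ is compact, $\lambda_1>\lambda_{r+1}$ on $\mathcal K$, and some interior point has $\lambda_1=\lambda_r$. Then parts (i) and (ii) of Theorem 1 hold with the rate $\epsilon_n(r;\alpha,\beta)$.*

### 4.2. Comparison with Methods A and B

Consider the estimators

$$\tilde\theta=\sum_jv_j\,\theta\Big(\sum_iw_{ji}S_i\Big),\qquad \sum_jv_j=1,\quad\sum_iw_{ji}=1, \tag{7}$$

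with nonrandom weights. Method A has no inner smoothing. Method B with a linear smoother has a single outer term.

**Theorem 2.** *Let $\theta$ be FA or PE, let $0<\alpha\le\beta$, and assume model G.*

*(i) Method A, with any outer weights, has maximum mean squared error at $x_0$ over $\mathcal D(\alpha,\beta)$ at least $c$.*

*(ii) For large $n$, every estimator (7) with $v_j\ge0$ has maximum mean squared error at least $cn^{-2\alpha/(2\alpha+d)}$. The inner weights may have either sign.*

When $\alpha<\beta$, the bound in (ii) exceeds $\epsilon_n^2$ by a power of $n$. For these estimators the answer to (Q2) is therefore negative, whatever the bandwidths and the degree of the inner fit. Theorem 2 covers Euclidean smoothing, and Log-Euclidean smoothing for the logarithm of PE. It does not cover the nonlinear smoother based on the trace metric.

### 4.3. Unknown Smoothness

Suppose that we know only that one of two assumptions holds. Either the tensors are fairly smooth, or they are rougher but the index is very smooth.

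**Theorem 3.** *Let $0<\alpha_2\le\alpha_1\le\beta_1\le\beta_2$. For each index in Section 2, either noise model, every $x_0$ and all large $n$,*

$$R_n\{\mathcal D(\alpha_1,\beta_1)\cup\mathcal D(\alpha_2,\beta_2)\}\ge c\,\epsilon_n(2;\alpha_2,\beta_1)^2 .$$

*For FA and absolute anisotropy, this is the exact order of the risk.*

For FA with $d=1$, the classes $\mathcal D(3/2,3/2)$ and $\mathcal D(1,3)$ each have rate $n^{-3/8}$, but their union has the slower rate $n^{-6/17}$. For PE with $m=3$, the classes $\mathcal D(4/3,4/3)$ and $\mathcal D(1,4)$ each have rate $n^{-4/11}$, but their union has rate no better than $n^{-8/23}$.

Thus (Q3) has a negative answer for pointwise risk. A true local drop in anisotropy can be indistinguishable from a patch of dispersed orientations with no drop at all. Polynomial costs of adaptation in other problems were studied by Cai and Low (2005).

## 5. Conclusion and Discussion

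On a regular grid with independent noise, the extra smoothness of an index can be partly exploited, and (6) says exactly how far. The optimal procedure averages polarized polynomials of undersmoothed tensors. It thereby combines information across regions where averaging the tensors themselves would erase their anisotropy.

These are worst-case rates, driven by nearly repeated eigenvalues. We have not optimized constants or studied finite sample performance. We have also not determined the rates for random designs, for spatially correlated errors, or for a middle eigenvalue when it alone is smooth. Theorem 3 leaves open the cost of adaptation under integrated loss.

## Appendix A. Assumptions

The upper bounds use (C1), and the lower bounds use (C2).

**(C1)** There are a polynomial $q(t,M)$, of degree at most $k$ in $M$, and Lipschitz functions $r_1\ge\dots\ge r_k$ on $\mathrm{Sym}(m)$ such that, for $M$ in a neighbourhood of $\mathcal K$,

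$$q(t,M)=q_0(M)\prod_{j=1}^k\{t-r_j(M)\},\qquad c\le q_0(M)\le C.$$

On $\mathcal K$, either $\theta=r_1$ or $\theta=-r_1$.

**(C2)** The index depends only on the eigenvalues. There are $a,b\in\mathbb R^m$, each with coordinates summing to zero, such that $\sum_ia_i^j=\sum_ib_i^j$ for $1\le j<k$. The function $F_a(t)=\theta\{\mu I+t\,\mathrm{diag}(a)\}$ and its analogue $F_b$ are infinitely differentiable on some interval $[0,t_0]$, and $F_a'(0)\ne F_b'(0)$.

**Remark.** For the three indices with $k=m$, (C1) follows from Weyl's inequality. For (C2) take

$$a_i=\cos(2\pi i/m),\qquad b_i=\cos\{(2i+1)\pi/m\},$$

with both signs reversed for $\lambda_m$. The average of a trigonometric polynomial of degree below $m$ over $m$ equally spaced angles does not depend on their offset, so the power sums agree. The maxima are $1$ and $\cos(\pi/m)$, which differ.

For the two anisotropies take $a=(1,-1,0,\dots,0)$, $b=0$ and $r_2=-r_1$. For FA, a globally Lipschitz $r_1$ is obtained by replacing the denominator with $\max(\|M\|,c)$ for a small $c$.

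## Appendix B. Proofs

### B.1. The Test

**Lemma 1.** *Assume (C1) with $\theta=r_1$. There is $\kappa\in(0,1)$ with the following property. Let $M\in\mathcal K$ and $0<\rho\le1$. Let $M_1,\dots,M_{2k}$ be independent, with $\|EM_j-M\|\le\kappa\rho$ and $E\|M_j-M\|^2\le\tau^2\le C$. Then the statistic $T$ in (5) satisfies $\mathrm{var}(T)\le C\tau^2/s^2$, and*

$$ET\ge c(\rho/s)^k\ \text{ if }|u-\theta(M)|\le\kappa\rho,\qquad ET\le-c(\rho/s)^k\ \text{ if }u\ge\theta(M)+\rho.$$

*Proof.* Put $\Delta(M')=q(u+\rho,M')-2^{k+1}q(u,M')$, and let $\tilde\Delta$ be its polarization. For $v\in\{\rho,s\}$, put

$$\Pi_v=\prod_{j=1}^k\{|u-r_j(M)|+v\}.$$

The roots are Lipschitz and $v$ is bounded, so (C1) gives $|\Delta(M+vH)|\le C\Pi_v$ whenever $\|H\|\le c$. By equivalence of norms on polynomials of degree at most $k$, the polynomial $H\mapsto\Delta(M+vH)/\Pi_v$ has bounded coefficients. Polarizing it shows that, for arbitrary matrices $M_j'$,

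$$|\tilde\Delta(M_1',\dots,M_k')-\Delta(M)|\le C\Pi_v\Big\{\prod_{j=1}^k\Big(1+\frac{\|M_j'-M\|}v\Big)-1\Big\}. \tag{8}$$

If $u\ge\theta(M)+\rho$, then $q(u+\rho,M)=q_0\Pi_\rho$ and $q(u,M)\ge2^{-k}q_0\Pi_\rho$. Hence $\Delta(M)\le-q_0\Pi_\rho$.

If $|u-\theta(M)|\le\kappa\rho$ with $\kappa<1/2$, then $q(u+\rho,M)\ge(1-2\kappa)^kq_0\Pi_\rho$ and $|q(u,M)|\le\kappa q_0\Pi_\rho$. Hence $\Delta(M)\ge q_0\Pi_\rho/2$ for small $\kappa$.

By independence, $E\tilde\Delta(M_1,\dots,M_k)=\tilde\Delta(EM_1,\dots,EM_k)$. By (8) with $v=\rho$, this differs from $\Delta(M)$ by at most $C\kappa\Pi_\rho$. For small $\kappa$ it therefore has the required sign in both cases, and absolute value at least $c\Pi_\rho$.

Write $T=VR$, where

$$V=\frac{\tilde\Delta(M_1,\dots,M_k)}{\Pi_s},\qquad R=\prod_{j=1}^kR_j,\qquad R_j=\frac{|u-r_j(M)|+s}{|u-r_j(M_{k+j})|+s}.$$

The variables $V,R_1,\dots,R_k$ are independent. Both $|R_j-1|$ and $|R_j^{-1}-1|$ are at most $C\|M_{k+j}-M\|/s$. Since $\tau\le s$, Jensen's inequality gives $ER_j\ge1/E(R_j^{-1})\ge c$. The bounds on $ET$ now follow from $\Pi_\rho/\Pi_s\ge(\rho/s)^k$.

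Expanding the product of independent factors gives $E(R-1)^2\le C\tau^2/s^2$. In the same way, (8) with $v=s$ gives $E(V-v_0)^2\le C\tau^2/s^2$, where $v_0=\Delta(M)/\Pi_s$ is bounded. The identity $T-v_0=(V-v_0)R+v_0(R-1)$ proves the variance bound. ∎

### B.2. Upper Bounds in Theorem 1

If $\alpha=\beta$, it suffices to insert an ordinary local polynomial estimate of $D$ into the Lipschitz function $r_1$. Assume from now on that $\alpha<\beta$.

*Choice of constants.* Suppose that $g\in\mathcal P$ has average at least $-\rho$ over $W$, and that every panel contains a point where $g\le2\rho$. Equivalence of norms on $\mathcal P$ gives $\sup g\le2\rho+C\|g\|_\infty/p$. Integrating over the rescaled window, it also gives

$$\|g\|_\infty\le C\int|g|=C\Big(2\int g_+-\int g\Big)\le C\rho+C\|g\|_\infty/p.$$

Choose $p$ large enough to absorb the last term. Then, for a constant $A$,

$$\|g\|_\infty\le A\rho. \tag{9}$$

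Let $f^*$ be the Taylor polynomial of $\theta\circ D$ at the centre of $W$, so that $\|f^*-\theta\circ D\|_\infty\le C\epsilon$. Enlarge $A$ so that $\|f^*\|_\infty\le2A$ throughout the class. Take $\kappa$ from Lemma 1. Let $J$ be the largest integer for which $\kappa\rho_J/2$ exceeds both this approximation bound and the bias bound in (2). Then $\rho_J\asymp\epsilon$.

*One stage.* Consider the $f\in\rho_j\mathcal L$ within $(4A+1)\rho_j$ of $f^*$. They form a nonrandom set of bounded size. Call stage $j$ *successful* if, for each such $f$ and each panel,

- the panel sum is positive whenever $\|f-f^*\|_\infty\le\kappa\rho_j/2$, and
- the panel sum is negative whenever $f\ge\theta\circ D+\rho_j$ at all sites of the panel.

By Lemma 1 and Chebyshev's inequality, the probability that stage $j$ is not successful is at most

$$CB^{-1}\{(\tau/\rho_j)^2+(\tau/\rho_j)^{2k}\}. \tag{10}$$

Suppose that $\|f_{j-1}-f^*\|_\infty\le2A\rho_j$, which holds for $j=0$, and that stage $j$ is successful. Every listed polynomial belongs to the nonrandom set above. The lattice point nearest to $f^*$ is listed and retained, so $f_j-f^*$ has average at least $-\rho_j$. Since $f_j$ is retained, each panel has a site where $f_j-f^*\le2\rho_j$. By (9),

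$$\|f_j-f^*\|_\infty\le A\rho_j=2A\rho_{j+1}.$$

*The risk.* If every stage is successful, the final error is $O(\epsilon)$. Otherwise, let $j$ be the first unsuccessful stage. Each stage $i\ge j$ moves the estimate by at most $(2A+1)\rho_i$, so the final error is $O(\rho_j)$. Multiplying (10) by $\rho_j^2$, summing over $j$ and using $k\ge2$, we obtain

$$E\sup_W|\hat\theta-\theta\circ D|^2\le C\epsilon^2\Big\{1+\frac{(\tau/\epsilon)^{2k}}B+\frac{(\tau/\epsilon)^2\log(1/\epsilon)}B\Big\}. \tag{11}$$

Whenever (3) is used, $\epsilon=\epsilon_n$ is the larger of $n^{-\gamma/(2\gamma+d)}$ and $n^{-\alpha/d}$. Thus $\epsilon^{1/\alpha}\ge1/N$ and $n\epsilon^{2+d/\alpha}\le1$, as Section 3.1 requires. Also $h/\ell\to\infty$, and $n\epsilon^{2+d/\gamma}\ge1$. Substitution gives

$$\frac{(\tau/\epsilon)^{2k}}B\asymp(n\epsilon^{2+d/\gamma})^{-k}\le1,\qquad \frac{(\tau/\epsilon)^2}B\asymp(n\epsilon^{2+d/\beta})^{-1}\le\epsilon^{d/\gamma-d/\beta}.$$

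Since $\gamma<\beta$, the last factor absorbs the logarithm in (11).

When (4) is used, $\tau\asymp1$ and $B\asymp n\epsilon^{d/\beta}=\epsilon^{-2k}$. In both cases (11) is $O(\epsilon_n^2)$. ∎

### B.3. Random Orientations

**Lemma 2.** *For $m,k\ge2$ there is a random smooth map $O:\mathbb R^d\to SO(m)$ with the following properties.*

*(i) Its derivatives of each order are bounded by constants.*

*(ii) It is built from independent bounded matrices $A_Q$, indexed by the cubes $Q$ of finitely many translates of the unit grid. The value $O(y)$ is a uniformly Lipschitz function of those $A_Q$ with $y\in Q$.*

*(iii) If $a$ and $b$ have the same power sums of orders below $k$, then the fields $O\,\mathrm{diag}(a)O^T$ and $O\,\mathrm{diag}(b)O^T$ have the same joint moments of orders below $k$.*

*(iv) Each $O(y)$ has the Haar distribution.*

*Proof.* Put $K=d(k-1)+1$. For $j=0,\dots,K-1$, translate the unit grid by $(j/K)(1,\dots,1)$. The *core* of a cube is the set of its points at distance at least $1/(3K)$ from its boundary. Let $\chi_Q$ be translates of one smooth function that equals one on the core and vanishes near the boundary.

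Take independent Haar matrices $U_Q\in SO(m)$. Let $A_Q$ be the principal logarithm of $U_Q$, which exists almost surely and is skew-symmetric and bounded. For $y$ in a cube $Q$ of grid $j$, put $O_j(y)=\exp\{\chi_Q(y)A_Q\}$. Define

$$O=O_0O_1\cdots O_{K-1}.$$

Properties (i) and (ii) are immediate.

Each coordinate of a point can exclude it from the cores of at most one grid. Thus any $k-1$ points $y_1,\dots,y_{k-1}$ all lie in cores of some common grid $j$. For fixed $P\in SO(m)$,

$$O(y_i)P=O_0(y_i)\cdots O_{j-1}(y_i)\,(U_{Q(i)}P)\prod_{l>j}\{P^{-1}O_l(y_i)P\},$$

where $Q(i)$ is the cube of grid $j$ containing $y_i$. The family $(U_QP)$ has the same law as $(U_Q)$. Each field $O_l$ is invariant in law under conjugation, and the fields are independent. Hence $\{O(y_i)P\}_i$ has the same joint law as $\{O(y_i)\}_i$. This proves (iv).

Now let $P$ range over the signed permutation matrices of determinant one. It follows that a joint moment of order $r<k$ of $O\,\mathrm{diag}(a)O^T$ is a symmetric polynomial of degree $r$ in $a$. Such a polynomial is determined by the power sums of orders at most $r$. This proves (iii). ∎

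### B.4. Moment Matching with Dependence

For independent signals, bounds of the following kind are standard (Lepski et al., 1999; Bandeira et al., 2020). We handle dependence by an exchange argument in the spirit of disagreement percolation (van den Berg and Maes, 1994).

**Lemma 3.** *Let $\Lambda$ be the vertex set of a finite graph with degrees at most $\Gamma$. For $v\in\Lambda$, let $\xi_v$ be independent standard Gaussian vectors of any dimensions. Let $\mathcal X_v$ be compact subsets of the corresponding unit balls, with $E\sup_{x\in\mathcal X_v}|\langle\xi_v,x\rangle|\le\Gamma$.*

*Let $\pi_a$ and $\pi_b$ be laws for $X\in\prod_v\mathcal X_v$ whose joint moments of orders below $k$ agree. Suppose that, under each law, subfamilies indexed by disjoint sets with no edge between them are independent. Let $P_a$ and $P_b$ be the resulting laws of $Y_v=\delta X_v+\xi_v$, $v\in\Lambda$, with $X$ independent of $\xi$. Then, for $0\le\delta\le1$,*

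$$\mathrm{KL}(P_a,P_b)\le C(k,\Gamma)\,|\Lambda|\,\delta^{2k}.$$

*Proof.* Order the vertices. Fix $v$, and let $H$ be the set of its predecessors. Put

$$\zeta_u=1+\sup_{x\in\mathcal X_u}|\langle Y_u,x\rangle|,\qquad w_u=\exp\{\delta\langle Y_u,X_u\rangle-\delta^2\|X_u\|^2/2\},$$

so that $|\log w_u|\le\delta\zeta_u$. Let $E_\pi$ integrate over $X$ under either prior, with $Y$ fixed. The conditional density of $Y_v$ given its predecessors, relative to the standard Gaussian law, is

$$\psi_H=E_\pi\Big(w_v\prod_{u\in H}w_u\Big)\Big/E_\pi\prod_{u\in H}w_u\ \ge\ e^{-\zeta_v}.$$

Let $\mathcal N$ be the graph ball of radius $k$ about $v$, which has bounded size. Put $H'=H\cap\mathcal N$ and $\zeta=\sum_{u\in\mathcal N}\zeta_u$. We shall prove that, for every $Y$,

$$|\psi_H^a-\psi_H^b|\le C\delta^ke^{C\zeta}. \tag{12}$$

*Step 1: removing distant vertices.* Write $w_u=e^{-\delta\zeta_u}(1+g_u)$, where

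$$0\le g_u\le p_u:=e^{2\delta\zeta_u}-1\le\delta e^{4\zeta_u}.$$

Define $G(F)=E_\pi\prod_{u\in F}g_u$ and $\Xi_H=\sum_{F\subset H}G(F)$. Write $F+v$ for $F\cup\{v\}$. Expanding the products gives

$$\psi_H-\psi_{H'}=\frac{e^{-\delta\zeta_v}}{\Xi_H\Xi_{H'}}\sum_{F\subset H,\ F'\subset H'}\{G(F+v)G(F')-G(F)G(F'+v)\}. \tag{13}$$

Let $\mathcal C$ be the connected component of $v$ in $F\cup F'\cup\{v\}$. On the pairs with $\mathcal C\subset\mathcal N$, exchange $F\cap\mathcal C$ and $F'\cap\mathcal C$. This preserves $F\cup F'$ and is an involution. Since $G$ factorizes over disjoint sets with no edge between them, the exchange reverses the sign of the summand. These pairs therefore contribute zero.

For each remaining pair there is a self-avoiding path $v,u_1,\dots,u_k$ with every $u_i\in F\cup F'$. There are at most $\Gamma^k$ such paths, and all lie in $\mathcal N$. The summand in (13) has absolute value at most $p_vG(F)G(F')$.

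Regard $F$ and $F'$ as independent random sets with probabilities $G(F)/\Xi_H$ and $G(F')/\Xi_{H'}$. For $F_0\subset F$ we have $G(F)\le G(F\setminus F_0)\prod_{u\in F_0}p_u$. Hence $\Pr(F\supset F_0)\le\prod_{u\in F_0}p_u$, and the same holds for $F'$. A given path thus lies in $F\cup F'$ with probability at most $2^k\prod_ip_{u_i}$. Summing over paths gives, for either prior,

$$|\psi_H-\psi_{H'}|\le C\delta^ke^{4\zeta}.$$

*Step 2: matching moments locally.* With $Y$ fixed, view $\psi_{H'}$ as a function of $\delta\in[0,1]$. At zero, the derivatives of order $j<k$ of its numerator and denominator are expectations of polynomials of degree $j$ in $X$. They agree under the two priors, and so do the derivatives of the ratio.

On $[0,1]$ the denominator is at least $e^{-\zeta}$. The derivatives of the numerator and denominator up to order $k$ are bounded by $Ce^{C\zeta}$. Taylor's theorem therefore gives $|\psi_{H'}^a-\psi_{H'}^b|\le C\delta^ke^{C\zeta}$. Together with Step 1, this proves (12).

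*Step 3: summation.* The chain rule and the bound $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(P_a,P_b)\le\sum_vE\frac{(\psi_H^a-\psi_H^b)^2}{\psi_H^b}\le C\delta^{2k}\sum_vEe^{C\zeta}.$$

In the term for $v$, the predecessors have law $P_a$ and $Y_v=\xi_v$. Thus $\zeta_u\le2+\sup_{x\in\mathcal X_u}|\langle\xi_u,x\rangle|$, where we may also set $Y_u=\xi_u$ for vertices after $v$. Each supremum is a 1-Lipschitz function of $\xi_u$ with mean at most $\Gamma$. Gaussian concentration gives $Ee^{C\zeta}\le C$. ∎

### B.5. Lower Bounds in Theorem 1 and Proof of Corollary 1

We use two standard facts.

First, suppose that the target is constant under each of two priors, with values $\eta$ apart, and that the two laws of the data have divergence at most $1/2$. Then the Bayes squared error under their equal mixture is at least $c\eta^2$ (Tsybakov, 2009, Chapter 2).

Second, let $\ell\le1$. A function with oscillation $O(\epsilon)$ and derivatives of each order $j$ bounded by $C_j\epsilon\ell^{-j}$ belongs to $\mathcal H(s,C\epsilon\ell^{-s})$.

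*Gaussian noise.* Let $\epsilon_n$ be the rate for model G. Put $\epsilon=c_0\epsilon_n$, with $c_0$ small, and

$$h=\epsilon_n^{1/\beta},\qquad \ell=\begin{cases}\epsilon_n^{1/\alpha},&\alpha\ge\alpha_*,\\ 1/N,&\alpha<\alpha_*.\end{cases}$$

In both cases, direct substitution shows that

$$1/N\le\ell\le h,\qquad \epsilon_n\le\ell^\alpha,\qquad (h/\ell)^d(n\ell^d\epsilon_n^2)^k=1. \tag{14}$$

Let $\phi(x)=\phi_0\{(x-x_0)/h\}$. Here $\phi_0$ is smooth, takes values in $[0,1]$, is supported in $[-1,1]^d$, and equals one on $[-1/2,1/2]^d$. With $O$ from Lemma 2 and $a,b$ from (C2), define

$$D_a(x)=\mu I+\epsilon\phi(x)\,O(x/\ell)\,\mathrm{diag}(a)\,O(x/\ell)^T,$$

and define $D_b$ similarly.

The derivatives of order $j$ of $D_a$ are $O(\epsilon\ell^{-j})$. Its index is the nonrandom function $F_a\{\epsilon\phi(x)\}$, whose derivatives of order $j\ge1$ are $O(\epsilon h^{-j})$. For small $c_0$, both random fields therefore lie in $\mathcal D(\alpha,\beta)$. Their indices differ by at least $c\epsilon$ wherever $\phi=1$.

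Subtract $\mu I$ from the data and whiten by $\Sigma^{-1/2}$. Let $\Lambda$ index the cubes of the $\ell$-grid that meet the support of $\phi$, so that $|\Lambda|\le C(h/\ell)^d$. The remaining observations are pure noise. Each cube has at most $2^dn\ell^d$ design points, so its signal vector can be written as $\delta X_v$, with

$$\|X_v\|\le1,\qquad \delta=C\epsilon(n\ell^d)^{1/2}.$$

By (14), $\delta\le Cc_0\le1$.

Join two cubes if their signals involve a common $A_Q$. By Lemma 2(ii), the graph has bounded degree and the independence required in Lemma 3. Each $X_v$ is a uniformly Lipschitz function of a bounded number of bounded parameters, so Dudley's entropy bound gives the condition on $\mathcal X_v$. The moments agree by Lemma 2(iii). Lemma 3 and (14) now give

$$\mathrm{KL}(P_a,P_b)\le C(h/\ell)^d(n\ell^d\epsilon^2)^k=Cc_0^{2k}\le1/2.$$

This proves the pointwise bound in model G.

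For integrated risk, place independent copies of the construction on a number of disjoint cubes of order $h^{-d}$. Choose $a$ or $b$ in each cube by an independent fair coin. The data outside a cube are independent of its coin and its data. The Bayes bound therefore holds at every point where one of the bumps equals one, and these points have total volume at least $c$.

Taking $\mathrm{tr}\,\Sigma\le\sigma^2$ proves both bounds in model U when $\alpha\ge\alpha_*$.

*Unknown noise.* Here we confound rough variation with noise, as Wang et al. (2008) did for variance estimation. By (C2), we may assume that $F_a'(0)\ne0$. Put $\epsilon=c_0N^{-\alpha}$.

Use a single factor of the construction in Lemma 2, on cubes of side $1/N$ centred at the design points. This gives a smooth field $U(x)$ whose values $U(x_i)$ are independent Haar matrices. The field

$$D(x)=\mu I+\epsilon\,U(x)\,\mathrm{diag}(a)\,U(x)^T$$

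belongs to $\mathcal H(\alpha,L)$ and has the constant index $F_a(\epsilon)$.

Observe it without noise. The same law of the data arises from the constant field $\mu I$ with errors $\epsilon\,U(x_i)\mathrm{diag}(a)U(x_i)^T$. These errors are independent and centred, since $\sum_ia_i=0$, and their variance is at most $\sigma^2$ for small $c_0$. The two indices differ everywhere by at least $c\epsilon$. This gives the lower bound $cn^{-2\alpha/d}$ for both losses, and completes the proof of Theorem 1. ∎

*Proof of Corollary 1.* Use the estimator for PE. In both cases of Lemma 1 we have $u\ge\lambda_1-\rho$. For $j>r$, compactness of $\mathcal K$ then gives $|u-\lambda_j|+\rho\ge\lambda_1-\lambda_j\ge c$. Since $s$ is bounded, $\Pi_\rho/\Pi_s\ge c(\rho/s)^r$. Thus (10) and (11) hold with $r$ in place of $k$.

For the lower bounds, start from the given interior point. Perform the two constructions above, with $r$ in place of $m$ and $k$, inside its top eigenspace. ∎

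### B.6. Proof of Theorem 2

Put $\chi(t)=t$ for PE and $\chi(t)=\min(t,1)$ for FA. For $Z\sim N(0,\Sigma)$ and $t\ge0$,

$$\theta(\mu I+H)-\theta(\mu I)\le C\chi(\|H\|),\qquad E\theta(\mu I+tZ)-\theta(\mu I)\ge c\chi(t). \tag{15}$$

For PE these follow from homogeneity and $E\lambda_1(Z)>0$. For FA, the first follows from its formula and its boundedness. The second follows by restricting to the event $\{\|Z^\circ\|\ge1,\ \|Z\|\le2\}$.

At the constant field $\mu I$, the bias of method A is $E\theta(\mu I+Z)-\theta(\mu I)\ge c$. This proves (i).

For (ii), put $\eta=\sum_jv_j\chi(\|w_j\|_2)$, where $w_j=(w_{ji})_i$. By (15), the bias at $\mu I$ is at least $c\eta$. Let

$$V(t)=\begin{pmatrix}\cos t&\sin t\\ \sin t&-\cos t\end{pmatrix}\oplus0_{m-2}.$$

Take $\epsilon=c_0n^{-\alpha/(2\alpha+d)}$ and $K=\lfloor n^{1/(2\alpha+d)}\rfloor\le N$. For $\omega\in\{0,\dots,K-1\}^d$, define

$$D_\omega(x)=\mu I+\epsilon V(2\pi\omega\cdot x).$$

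For small $c_0$, this field belongs to $\mathcal D(\alpha,\beta)$. Its index is constant and exceeds $\theta(\mu I)$ by at least $c\epsilon$. The discrete Parseval identity gives

$$K^{-d}\sum_\omega\Big\|\epsilon\sum_iw_{ji}V(2\pi\omega\cdot x_i)\Big\|^2\le2\epsilon^2nK^{-d}\|w_j\|_2^2\le C\|w_j\|_2^2 .$$

The noise in the $j$th inner sum has mean squared norm at most $C\|w_j\|_2^2$. By (15) and the concavity of $\chi$, the average over $\omega$ of $E_\omega\tilde\theta-\theta(\mu I)$ is at most $C\eta$.

Some $D_\omega$ therefore has absolute bias at least $c\epsilon-C\eta$. Since $\max(c\eta,\,c\epsilon-C\eta)\ge c'\epsilon$, part (ii) follows. ∎

### B.7. Proof of Theorem 3

For every index in Section 2, the function $F(t)=\theta\{\mu I+tV(0)\}$ is smooth on some $[0,t_0]$, and $F'(0)\ne0$.

First assume model G. Choose $\epsilon,h,\ell$ and $\phi$ as in Appendix B.5, with $(k,\alpha,\beta)=(2,\alpha_2,\beta_1)$. Let $\Omega(y)$ be the lower left entry of the field in Lemma 2 with $m=k=2$. By part (iv) of that lemma, each $\Omega(y)$ is distributed as the sine of a uniform angle. Hence $g(t)=E\cos\{t\Omega(y)\}$ does not depend on $y$. It is smooth and positive on $[0,1]$, and $g(1)<1$. Define

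$$D_2(x)=\mu I+\epsilon V\{\phi(x)\Omega(x/\ell)\},\qquad D_1(x)=ED_2(x)=\mu I+\epsilon g\{\phi(x)\}V(0).$$

The random field $D_2$ varies at scale $\ell$ and has the constant index $F(\epsilon)$. It therefore belongs to $\mathcal D(\alpha_2,\beta_2)$.

The field $D_1$ and its index $F[\epsilon g\{\phi(x)\}]$ vary at scale $h$. Since $\epsilon=c_0h^{\beta_1}$ and $\alpha_1\le\beta_1$, it belongs to $\mathcal D(\alpha_1,\beta_1)$.

At $x_0$ the indices differ by $|F(\epsilon)-F\{\epsilon g(1)\}|\ge c\epsilon$. The two fields have the same first moments, and they coincide outside the support of $\phi$. Apply Lemma 3 with $k=2$, exactly as in Appendix B.5. The divergence is at most $Cc_0^4$, which proves the bound in model G. It also proves the bound in model U when $\alpha_2\ge d\beta_1/(4\beta_1+d)$.

For smaller $\alpha_2$ in model U, use the construction for unknown noise in Appendix B.5. Its fields have constant indices and belong to $\mathcal D(\alpha_2,\beta_2)$, so the risk is at least $cn^{-2\alpha_2/d}$.

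Finally, the union is contained in $\mathcal D(\alpha_2,\beta_1)$ after $L$ is enlarged by a constant factor. When $k=2$, Theorem 1 supplies the matching upper bound. ∎
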